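# A CHARACTERIZATION OF CONVEX RECOURSE COSTS WITH UNIFORMLY LIPSCHITZ STABLE DECISIONS

Claude

*Autonomous unpublished manuscript*

We consider two-stage stochastic programs with fixed matrices, bounded polyhedral decision sets, relatively complete recourse, a Lipschitz random right-hand side and a nonrandom convex recourse cost. Quadrature recovers the optimal decisions to first order in the max-norm, with a constant depending only on the cost and the matrices, if and only if the Hessian of the cost is a nonnegative combination of finitely many fixed rank-one matrices. Together with polyhedrality of the closure of the domain, this condition also characterizes the closed convex functions whose minimizers under every system of linear constraints are Lipschitz in the right-hand side, uniformly over added linear costs. For these functions the Lipschitz estimate extends to multistage programs.

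## 1. INTRODUCTION

We determine the convex recourse costs for which quadrature yields the optimal decisions of a stochastic program with a first-order error bound independent of the distribution. Let $m$ be a probability measure with compact support $S\subset R^l$, and let $\varphi$ be a convex function on a bounded polyhedron $Y\subset R^v$. The problem is to minimize

$$c^Tx+\int_S\varphi(y(s))\,m(ds)\tag{1.1}$$

over $x\in X=\{x\in R^r\mid Dx\ge d\}$ and bounded measurable $y:S\to Y$ such that

$$Ax+Wy(s)\ge b(s)\quad\text{a.s.}\tag{1.2}$$

For a linear recourse cost, Lepp [8] replaces the integral by an arbitrary convergent quadrature process and compares the decisions at the nodes in the max-norm. His argument rests on an inequality, (3.3) in [8], that controls the difference of two recourse decisions by the difference of the right-hand sides. It uses no growth condition on the expected cost. The usual estimates of solution sets need such a condition [14], while bounds in transport distances such as those of [12] concern optimal values.

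How far does Lepp's mechanism extend beyond linear costs? The answer is given by the condition

$$\nabla^2\varphi=\sum_{a\in\mathcal A}aa^T\mu_a,\tag{1.3}$$

where $\mathcal A$ is a finite set of vectors and the $\mu_a$ are nonnegative measures. We call such a cost *of finite type*, provided that the closure of its domain is a polyhedron. We prove three results.

- A closed proper convex function is of finite type if and only if, for every matrix $W$, its minimizers under $Wy\ge b$ are Lipschitz in $b$, uniformly over added linear costs (Theorem 3.1).
- For costs of finite type, optimal multistage policies are Lipschitz in the right-hand side in the sup-norm, whenever they exist. The constant is independent of the distribution and the filtration (Proposition 3.1).
- Under assumptions A 1)–A 3) of Section 4, finite type is necessary and sufficient for a first-order quadrature bound in (1.1)–(1.2) that is uniform in $m$, $c$ and $d$. A single choice of the matrices already forces it (Theorem 4.1).

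Lipschitz dependence on the right-hand side is known for linear [9], convex quadratic [7] and separable convex costs [5]. Related bounds that are independent of the scenario tree are known for multistage linear and integer programs [2]. Our sufficiency proof follows the exchange argument of [1], [5]. It uses an inequality that appears in [11] as a hypothesis for optimality criteria in integer programming.

The main contribution is necessity, for which we know of no earlier general result. The closest one is the characterization of convex polyhedra by the Lipschitz behaviour of their sections, due to Walkup and Wets [19]. Theorem 3.1 is a counterpart for functions, and the class that it singles out is much larger than the polyhedral one. For quadratic forms it gives a converse to the theorem of Stewart [15] and Todd [17] on scaled projections.

Section 2 describes the discretization and contains the auxiliary results. Section 3 treats perturbations of the right-hand side, and Section 4 treats quadrature.

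## 2. DISCRETIZATION AND COSTS OF FINITE TYPE

The Euclidean norm is denoted by $|\cdot|$. For nonempty sets $M,M'$, we write $\operatorname{haus}(M,M')$ for the Hausdorff distance and
$$\operatorname{gap}(M,M')=\inf\{|y-y'|\mid y\in M,\ y'\in M'\}.$$
A *solution* of a minimization problem is always required to have a finite value.

A *quadrature formula* for $m$ is a probability measure $m_n$ with weights $m_{in}>0$ at distinct nodes $s_{in}\in S$, $i=1,\dots,n$. It leads to the problem

$$\min\Big\{c^Tx+\sum_{i=1}^n\varphi(y_{in})m_{in}\ \Big|\ x\in X,\ y_{in}\in Y,\ Ax+Wy_{in}\ge b(s_{in})\Big\}.\tag{2.1}$$

Its *mesh* $\delta_n$ is the $\infty$-Wasserstein distance between $m$ and $m_n$. This is the least $\delta$ for which there are random vectors $s,s'$ with these laws and $|s-s'|\le\delta$ a.s. For a Riemann sum whose weights are the masses of the cells, $\delta_n$ is at most the largest cell diameter. The following fact is known, cf. [6].

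**Lemma 2.1.** If $S$ is connected and $m_n\to m$ weakly, then $\delta_n\to0$.

*Proof.* Fix $\varepsilon>0$. By compactness, all open $\varepsilon$-balls centred in $S$ have mass at least some $\kappa>0$. Let $U$ be a nonempty set of nodes and $U^\varepsilon$ its closed $\varepsilon$-neighbourhood. Convergence in the Prokhorov metric gives $m_n(U)\le m(U^\varepsilon)+\kappa$ for all such $U$ when $n$ is large.

If $U^{3\varepsilon}$ does not contain $S$, some point of $S$ is at distance exactly $2\varepsilon$ from $U$, so $m(U^{3\varepsilon})\ge m(U^\varepsilon)+\kappa$. Hence $m_n(U)\le m(U^{3\varepsilon})$ in all cases. By Strassen's theorem [16], these inequalities imply $\delta_n\le3\varepsilon$. □

From now on a *cost* is a closed proper convex function $\varphi:R^v\to(-\infty,+\infty]$.

**Definition 2.1.** Let $\mathcal A\subset R^v$ be finite. A cost $\varphi$ has *type* $\mathcal A$ if

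1) the closure of $\operatorname{dom}\varphi$ has the form $\{y\mid\alpha_a\le a^Ty\le\beta_a,\ a\in\mathcal A\}$, with infinite bounds allowed;

2) on the relative interior of $\operatorname{dom}\varphi$, equality (1.3) holds in the sense of distributions with nonnegative Radon measures $\mu_a$. Both sides are regarded as bilinear forms on the subspace parallel to the affine hull of $\operatorname{dom}\varphi$.

A cost, or a family of costs, is *of finite type* if one finite set $\mathcal A$ serves for all its members.

**Remark 2.1.** The Hessian of a convex function is a matrix-valued Radon measure. Condition 2) says that its density with respect to its trace lies almost everywhere in the polyhedral cone
$$K(\mathcal A)=\Big\{\sum_{a\in\mathcal A}\lambda_aaa^T\ \Big|\ \lambda_a\ge0\Big\}.$$
Measurable coefficients are obtained by covering this cone with finitely many simplicial cones.

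Examples of costs of finite type are:

- polyhedral functions, and convex piecewise quadratic functions with finitely many polyhedral pieces;
- finite sums of convex functions of single linear forms;
- $\log\sum_i e^{y_i}$, for which the differences of coordinate vectors serve as $\mathcal A$;
- $C^2$ functions with positive definite Hessians of bounded condition number, by the decomposition of Motzkin and Wasow [10].

**Definition 2.2.** Vectors $w,w'$ are $\mathcal A$-*conformal* if $(a^Tw)(a^Tw')\ge0$ for all $a\in\mathcal A$. A cost satisfies the *exchange inequality for* $\mathcal A$ if

$$\varphi(y+w)+\varphi(y+w')\le\varphi(y)+\varphi(y+w+w')\tag{2.2}$$

for all $y$ and all $\mathcal A$-conformal $w,w'$.

A *cell* of $\mathcal A$ is a cone obtained by imposing, for each $a\in\mathcal A$, one of the conditions $a^Tw\ge0$, $a^Tw\le0$, $a^Tw=0$. Two vectors are conformal exactly when they lie in a common cell.

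**Lemma 2.2.** A cost of type $\mathcal A$ satisfies the exchange inequality for $\mathcal A$. Conversely, the costs that satisfy the exchange inequality for a given finite $\mathcal A$ form a family of finite type.

*Proof.* Let $P$ be the closure of $\operatorname{dom}\varphi$. Contraction towards a point of $\operatorname{ri}P$ maps $P$ into $\operatorname{ri}P=\operatorname{ri}\operatorname{dom}\varphi$ and preserves conformality. As the ratio tends to one, the values of $\varphi$ at the contracted points tend to its values at the original points [13, Theorem 7.5].

Let $\varphi$ have type $\mathcal A$, and let the right side of (2.2) be finite. By conformality and 1), the parallelogram $y+[0,1]w+[0,1]w'$ lies in $P$. After contraction we may assume that it lies in $\operatorname{ri}P$. Mollify $\varphi$ within the affine hull of $P$. By 2), the mollified function has $\partial_w\partial_{w'}\ge0$ on the parallelogram. Integration and passage to the limit give (2.2).

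Conversely, let (2.2) hold. Contraction shows that $y,\,y+w+w'\in P$ implies $y+w\in P$ for conformal $w,w'$. For $y\in P$ put $T_y=\bigcup_{\lambda>0}\lambda(P-y)$. Suppose that $y+w\in P$ and that $w'$ lies in the smallest cell containing $w$. Then $\varepsilon w'$ and $w-\varepsilon w'$ are conformal for small $\varepsilon>0$, so $w'\in T_y$.

Thus $T_y$ is a convex union of cells. It is therefore one of finitely many polyhedral cones determined by $\mathcal A$. Since $P=\bigcap_{y\in P}(y+T_y)$, condition 1) holds with a finite set of normals determined by $\mathcal A$.

For $y\in\operatorname{ri}P$, the cone $T_y$ is the subspace $Z$ parallel to $P$, so only finitely many $Z$ occur. Let $K_Z$ be the cone of symmetric bilinear forms on $Z$ that are nonnegative on conformal pairs. It is polyhedral, because it suffices to test the generators of the intersections of the cells with $Z$. Its elements are positive semidefinite, because each vector is conformal with itself. Writing each generator of $K_Z$ as a sum of rank-one forms gives $K_Z\subset K(\mathcal A_Z)$ for a finite set $\mathcal A_Z$.

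By (2.2), $\partial_w\partial_{w'}\varphi$ is a nonnegative measure for conformal $w,w'\in Z$. Hence the density of the Hessian lies in $K_Z$ almost everywhere, and Remark 2.1 gives 2). □

The next lemma provides conformal decompositions that respect the order in which information arrives. Put $\sigma_\mu(\tau)=\operatorname{sgn}(\tau)\max(|\tau|-\mu,0)$. We write $[0,\tau]$ for the segment between $0$ and $\tau$, whatever the sign of $\tau$.

**Lemma 2.3.** For every finite $\mathcal B\subset R^N$ there is a constant $C$ with the following property. For each $\delta>0$ there is a continuous map $\theta:R^N\to R^N$ such that

1) $\theta_k(z)$ depends only on $z_1,\dots,z_k$;

2) $|\theta(z)-z|\le C\delta$;

3) $a^T\theta(z)\in[0,\sigma_\delta(a^Tz)]$ for all $a\in\mathcal B$.

*Proof.* By scaling we may take $\delta=1$. We use induction on $N$, the case $N=0$ being trivial. Write $z=(z',z_N)$. Each form with $a_N\ne0$ can be written as $a_N(z_N-\ell_i(z'))$. Choose $\mu\ge1$ with $\mu|a_N|\ge1$ for all these forms.

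Apply the induction hypothesis, with $2\mu$ in place of $\delta$, to the forms with $a_N=0$ and to all differences $\ell_j-\ell_i$. This gives $\theta'=\theta'(z')$. Put
$$\tau_i=z_N-\ell_i(z'),\qquad I_i=\ell_i(\theta')+[0,\sigma_\mu(\tau_i)].$$
Any choice of $\theta_N\in\bigcap_iI_i$ gives 3).

If $\tau_i\ge\tau_j$, then
$$0\le\ell_j(\theta')-\ell_i(\theta')\le\sigma_{2\mu}(\tau_i-\tau_j)\le\sigma_\mu(\tau_i)-\sigma_\mu(\tau_j).$$
So $\ell_i(\theta')+\lambda\sigma_\mu(\tau_i)=\ell_j(\theta')+\lambda\sigma_\mu(\tau_j)$ for some $\lambda\in[0,1]$. The intervals therefore meet pairwise, and hence have a common point.

Let $\theta_N$ be the point of their intersection nearest to $z_N$. If there are no intervals, let $\theta_N=z_N$. This point depends continuously on $z$, and
$$|\theta_N-z_N|=\max_i\operatorname{dist}(z_N,I_i)\le\mu+\max_i|\ell_i(\theta'-z')|.$$
The right side is bounded by induction. □

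The last lemma will be used in Section 4.

**Lemma 2.4.** Let $K$ be a convex cone of symmetric positive semidefinite matrices, and suppose that

$$|Hw|\le L\,|(H+H')w|\qquad\text{for all }H,H'\in K\text{ and all }w.\tag{2.3}$$

Then $K\subset K(\mathcal A)$ for a finite set $\mathcal A$.

*Proof.* We may assume that $K$ is closed. We use induction on the dimension, starting from dimension zero. By compactness, it suffices to find, for each $H_0\in K$ of trace one, a finite set that serves for all $H\in K$ near $H_0$.

Let $\Pi$ be the orthogonal projection onto the proper subspace $V=\ker H_0$. Given $H,H'\in K$ and $w\in V$, choose $u$ with $H_0u=-(I-\Pi)(H+H')w$. Apply (2.3) to the matrices $H$, $H'+\tau H_0$ and the vector $w+u/\tau$. Letting $\tau\to\infty$ gives

$$|Hw|\le L\,|\Pi(H+H')w|,\qquad w\in V.\tag{2.4}$$

Thus the compressions $H_V=\Pi H|_V$ satisfy (2.3) on $V$. By induction, $H_V=\sum_j\lambda_ja_ja_j^T$ with $\lambda_j\ge0$ and finitely many fixed unit vectors $a_j\in V$.

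Taking $H'=0$ in (2.4) shows that $(I-\Pi)H|_V=MH_V$ for a linear map $M:V\to V^\perp$ of norm at most $L$. Fix finitely many $u_k\in V^\perp$ whose convex hull contains the ball of radius $L$ in $V^\perp$. Write $Ma_j=\sum_k\alpha_{jk}u_k$ as a convex combination, and put
$$\widetilde H=H-\sum_{j,k}\lambda_j\alpha_{jk}(a_j+u_k)(a_j+u_k)^T.$$
For $w\in V$, the sum applied to $w$ equals $H_Vw+MH_Vw=Hw$. Hence the symmetric matrix $\widetilde H$ vanishes on $V$ and acts on $V^\perp$.

As $H\to H_0$, we have $\sum_j\lambda_j=\operatorname{tr}H_V\to0$, so $\widetilde H\to H_0$. Since $H_0$ is positive definite on $V^\perp$, it is an interior point of a simplex of positive definite operators on $V^\perp$. This simplex contains $\widetilde H$ when $H$ is near $H_0$. Decomposing its vertices into rank-one matrices completes the proof. □

## 3. CONDITIONS FOR STABILITY OF THE RECOURSE DECISIONS

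We prove sufficiency directly for multistage problems. Take any probability space with a filtration $\Sigma_0\subset\dots\subset\Sigma_T$. A *policy* is a bounded random vector $z=(z^0,\dots,z^T)\in R^N$ whose block $z^t$ is $\Sigma_t$-measurable. For a fixed matrix $B$ and a bounded random vector $h$, put

$$J_h(z)=\mathrm E\,\Phi(\omega,Bz-h).\tag{3.1}$$

Here $\Phi$ is jointly measurable, each $\Phi(\omega,\cdot)$ is a cost, and $\Phi(\omega,\xi)\ge-\gamma(\omega)(1+|\xi|)$ with $\gamma$ integrable. Linear constraints are included by letting $\Phi$ be infinite unless certain components of $\xi$ are nonnegative.

**Proposition 3.1.** Let all $\Phi(\omega,\cdot)$ have the same type $\mathcal A$. There is a constant $C$, depending only on $\mathcal A$ and $B$, with the following property. If $|h-h'|\le\delta$ a.s. and both $J_h$ and $J_{h'}$ have minimizers, then each minimizer of one is within $C\delta$, in the sup-norm, of a minimizer of the other.

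*Proof.* We may assume that $\delta>0$ and that $\mathcal A$ consists of unit vectors. Take $\theta$ from Lemma 2.3 for $\mathcal B=B^T\mathcal A$. Let $z$ and $z'$ minimize $J_h$ and $J_{h'}$. Then $w=\theta(z'-z)$ is a policy.

Put $\xi=Bz-h$ and $\xi'=Bz'-h'$. For $a\in\mathcal A$ we have, almost surely,
$$a^TBw\in[0,\sigma_\delta(a^TB(z'-z))]\subset[0,a^T(\xi'-\xi)].$$
So $Bw$ and $\xi'-\xi-Bw$ are conformal. Taking expectations in (2.2) gives
$$J_h(z+w)+J_{h'}(z'-w)\le J_h(z)+J_{h'}(z').$$
Neither term on the left is smaller than the corresponding minimum, so both policies on the left are optimal. Finally, $|(z'-w)-z|=|(z+w)-z'|\le C\delta$. □

For necessity we start from a much weaker property.

**Definition 3.1.** A family $\mathcal C$ of costs on a Euclidean space is *weakly stable* if for every subspace $V$ there is a constant $L_V$ such that

$$\operatorname{gap}\Big(\operatorname*{argmin}_{y\in F}\,[\varphi(y)+q^Ty],\ \operatorname*{argmin}_{y\in F'}\,[\varphi(y)+q^Ty]\Big)\le L_V\operatorname{gap}(F,F')\tag{3.2}$$

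for all $\varphi\in\mathcal C$, all $q$, and all translates $F,F'$ of $V$ for which both problems have solutions.

No uniformity in $V$ is required.

**Proposition 3.2.** The members of a weakly stable family satisfy the exchange inequality for one finite set $\mathcal A$.

*Proof.* We use induction on the dimension, the case of dimension zero being trivial. Fix a unit vector $e$ and write $y=te+u$ with $u\perp e$. We first prove (2.2) for suitable pairs of directions close to $e$.

*Step 1: eliminating the variable $t$.* Let $\varphi\in\mathcal C$, and let $U$ be the projection of its domain onto $e^\perp$. For $u\in U$, the function $\varphi_u(t)=\varphi(te+u)$ is a cost on $R$. Its recession function does not depend on $u$. Therefore the set $\Delta=\operatorname{ri}\operatorname{dom}\varphi_u^*$ does not depend on $u$ either [13, Theorems 8.5 and 13.3]. It is an open interval, or a single point if $\varphi$ is affine along $e$.

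For $p\in\Delta$ put
$$\psi_p(u)=\min_t\,[\varphi(te+u)-pt].$$
The minimum is attained for $u\in U$, and $\psi_p$ is a cost on $e^\perp$ with domain $U$ [13, Theorem 9.2]. Since $\psi_p(u)=-\varphi_u^*(p)$, biconjugation [13, Corollary 12.2.2] gives

$$\varphi(te+u)=\sup_{p\in\Delta}\,[pt+\psi_p(u)].\tag{3.3}$$

Let $q\perp e$, and let $F\subset e^\perp$ be a translate of a subspace $V$. The minimizers of $\psi_p(u)+q^Tu$ on $F$ are exactly the projections of the minimizers of $\varphi(y)+(q-pe)^Ty$ on $F+Re$. Hence the family of all $\psi_p$, with $\varphi\in\mathcal C$ and $p\in\Delta$, is weakly stable with constants $L_{V+Re}$. By induction it satisfies the exchange inequality for one finite set $\mathcal A_e\subset e^\perp$.

*Step 2: dependence on $p$.* Put $L_e=L_{Re}$. We claim that for $p\le p'$ in $\Delta$ and $u,u'\in U$,

$$\big|[\psi_{p'}(u')-\psi_{p'}(u)]-[\psi_p(u')-\psi_p(u)]\big|\le L_e(p'-p)|u'-u|.\tag{3.4}$$

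Only the case of an open interval $\Delta$ needs proof. The subdifferential of the convex function $p\mapsto-\psi_p(u)$ is the set of minimizing $t$. For all but countably many $p$, this set is a single point both for $u$ and for $u'$. By (3.2) with $V=Re$, the two points differ by at most $L_e|u'-u|$. Integration in $p$ gives (3.4).

*Step 3: the exchange inequality near $e$.* Let $w_j=t_je+u_j$, $j=1,2$, where $u_1,u_2$ are $\mathcal A_e$-conformal and $t_j\ge L_e|u_j|$. We prove (2.2) for $w_1,w_2$ at $y=te+u$.

We may assume that the right side is finite. Then $u$ and $u+u_1+u_2$ lie in $U$. By the exchange inequality for $\psi_p$, so do $u+u_1$ and $u+u_2$.

Take $p_1,p_2\in\Delta$, and suppose that $p_1\le p_2$. The exchange inequality for $\psi_{p_2}$ and (3.4) give
$$\begin{aligned}\psi_{p_2}(u+u_1+u_2)-\psi_{p_2}(u+u_2)&\ge\psi_{p_2}(u+u_1)-\psi_{p_2}(u)\\&\ge\psi_{p_1}(u+u_1)-\psi_{p_1}(u)-(p_2-p_1)t_1.\end{aligned}$$
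As in Topkis's argument for the preservation of supermodularity [18], use the smaller slope at $y$ and the larger one at $y+w_1+w_2$. By (3.3),
$$\begin{aligned}\varphi(y)+\varphi(y+w_1+w_2)&\ge p_1t+\psi_{p_1}(u)+p_2(t+t_1+t_2)+\psi_{p_2}(u+u_1+u_2)\\&\ge[p_1(t+t_1)+\psi_{p_1}(u+u_1)]+[p_2(t+t_2)+\psi_{p_2}(u+u_2)].\end{aligned}$$
For $p_2\le p_1$ the same final bound follows by interchanging the indices. Taking suprema over $p_1$ and $p_2$ gives (2.2).

*Step 4: compactness.* Choose a polyhedral cone $P_e\subset\{te+u\mid t\ge L_e|u|\}$ that has $e$ in its interior. Finitely many of these cones cover the unit sphere, and hence the whole space. Let $\mathcal A$ consist of the normals that define these finitely many cones, together with the corresponding sets $\mathcal A_e$.

Let $w_1,w_2$ be $\mathcal A$-conformal, and take one of the chosen cones $P_e$ that contains $w_1+w_2$. If $a^T(w_1+w_2)\ge0$ and $(a^Tw_1)(a^Tw_2)\ge0$, then both factors are nonnegative. Thus $w_1,w_2\in P_e$. Their projections onto $e^\perp$ are $\mathcal A_e$-conformal, so Step 3 applies. □

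We can now state the first main result. Let $M(b)$ be the solution set of

$$\min\{\varphi(y)+q^Ty\mid Wy\ge b\},\tag{3.5}$$

and let $M^=(b)$ be the solution set under the constraint $Wy=b$.

**Theorem 3.1.** For a family $\mathcal C$ of closed proper convex functions on $R^v$, the following are equivalent.

a) $\mathcal C$ is of finite type.

b) For every matrix $W$ there is a constant $L$ such that $\operatorname{haus}(M(b),M(b'))\le L|b-b'|$ for all $\varphi\in\mathcal C$ and all $q,b,b'$ for which both sets are nonempty.

c) For every matrix $W$ there is a constant $L$ such that $\operatorname{gap}(M^=(b),M^=(b'))\le L|b-b'|$ for all $\varphi\in\mathcal C$ and all $q,b,b'$ for which both sets are nonempty.

*Proof.* To obtain b) from a), apply Proposition 3.1 on a one-point probability space. Take $By=(y,Wy)$ and $h=(0,b)$, and let $\Phi(\xi_1,\xi_2)$ equal $\varphi(\xi_1)+q^T\xi_1$ for $\xi_2\ge0$ and $+\infty$ otherwise.

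Writing an equality as two inequalities shows that b) implies c).

Finally, c) gives (3.2) if the rows of $W$ are taken to be an orthonormal basis of $V^\perp$. Proposition 3.2 and Lemma 2.2 then give a). □

**Corollary 3.1.** Let $\mathcal H$ be a set of symmetric positive definite $v\times v$ matrices. Then
$$\sup_{H\in\mathcal H}\|(G^THG)^{-1}G^TH\|<\infty$$
for every matrix $G$ with $v$ rows and full column rank if and only if $\mathcal H\subset K(\mathcal A)$ for a finite set $\mathcal A$.

*Proof.* Let $V$ be the range of $G$. The minimizers of $\frac12y^THy+q^Ty$ on $u+V$ and on $u'+V$ differ by $(I-G(G^THG)^{-1}G^TH)(u-u')$. So the stated bound is equivalent to weak stability of these quadratic forms. □

The "if" part is the Stewart–Todd theorem [15], [17] in the form used by Forsgren and Sporre [4]. The corollary shows that no other family of weight matrices has this property.

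**Corollary 3.2.** Finite type of a family of costs is preserved by partial minimization, provided that the minima are attained and the resulting functions are costs. A cost is of finite type if and only if its conjugate is.

*Proof.* Partial minimization preserves weak stability, by the projection argument of Step 1. This proves the first statement.

Let $\varphi$ be of finite type. By Lemma 2.2 and the first statement, the functions
$$f(x)=\min_y\Big[\varphi(y)+\frac{|y-x|^2}{2\lambda}+\frac\varepsilon2|x|^2\Big],\qquad\lambda,\varepsilon>0,$$
have a common type $\mathcal A$. Their gradients are bi-Lipschitz bijections, so $\nabla^2f^*$ is almost everywhere the inverse of a matrix $H=\sum_a\lambda_aaa^T\in K(\mathcal A)$. The Cauchy–Binet formula gives
$$(\det H)\,w^TH^{-1}w=\det(H+ww^T)-\det H=\sum_J\Big(\prod_{a\in J}\lambda_a\Big)\det(J,w)^2,$$
where $J$ runs over the $(v-1)$-element subsets of $\mathcal A$. Hence the functions $f^*$ also have a common type.

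As $\varepsilon\to0$ and then $\lambda\to0$, they converge pointwise to $\varphi^*$. Inequality (2.2) passes to these limits, so $\varphi^*$ is of finite type. The converse follows from $\varphi^{**}=\varphi$. □

**Corollary 3.3.** Let $\varphi$ be finite, convex and positively homogeneous on $R^v$, and let $Y$ be a polyhedron with $0\in\operatorname{int}Y$. The restriction of $\varphi$ to $Y$ is of finite type if and only if $\varphi$ is polyhedral.

*Proof.* Suppose that the restriction is of finite type. Inequality (2.2) at $y=0$ and homogeneity show that $\varphi$ is superadditive on every cell. It is also subadditive, so it is linear on every cell. The converse is contained in Remark 2.1. □

## 4. CONDITIONS FOR STABILITY OF DISCRETE APPROXIMATION

We return to (1.1)–(1.2) and impose the following conditions.

A 1) $X$ and $Y$ are nonempty bounded polyhedra, $\operatorname{int}Y\neq\emptyset$, and $\varphi$ is a cost with domain $Y$.

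A 2) For all $x\in X$ and $s\in S$ there is $y\in Y$ with $Ax+Wy\ge b(s)$.

A 3) The function $b$ is Lipschitz on $S$ with constant $\Lambda$.

By [13, Theorem 10.2], $\varphi$ is continuous on $Y$. Following [8], we measure the distance between a pair $(x,y)$ with continuous $y$ and a discrete pair $(x_n,y_n)$ by
$$e_n=|x-x_n|+\max_{1\le i\le n}|y(s_{in})-y_{in}|.$$

**Theorem 4.1.** Let $Y$ and $\varphi$ be as in A 1). The following are equivalent.

a) $\varphi$ is of finite type.

b) For all matrices $A,W,D$ there is a constant $C$ with the following property. Take any $c,d,b,m$ satisfying A 1)–A 3) and any quadrature formula for $m$. Then for each solution of (2.1) there is a solution of (1.1)–(1.2) with continuous $y$ such that

$$e_n\le C\Lambda\delta_n.\tag{4.1}$$

Conversely, for each solution of (1.1)–(1.2) with continuous $y$ there is a solution of (2.1) satisfying (4.1).

c) Consider only the problems in which (1.2) is the equation $x+y(s)=s$ in $R^v$, the set $X$ is a cube $[-\eta,\eta]^v$, and A 2) holds. There is a constant $L$, independent of $c$, $\eta$, $m$ and the quadrature formula, such that the gap between the exact and the discrete first-stage solution sets is at most $L\delta_n$.

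If $\varphi$ has type $\mathcal A$, the constant in b) can be chosen to depend only on $\mathcal A,A,W,D$.

*Proof.* **a) ⇒ b).** Let $M(x,s)$ be the set of minimizers of $\varphi$ under $Wy\ge b(s)-Ax$, and let $Q(x,s)$ be the minimal value. These sets are nonempty, compact and convex. By Theorem 3.1,

$$\operatorname{haus}(M(x,s),M(x',s'))\le C_1(|x-x'|+\Lambda|s-s'|).\tag{4.2}$$

Hence $Q$ is continuous. Moreover, projecting any continuous function of $s$ onto $M(x,s)$ gives a continuous selection.

It follows that $(x,y)$ is optimal exactly when $y(s)\in M(x,s)$ a.s. and $x$ minimizes $c^Tx+\int Q(x,s)\,m(ds)$ on $X$. The same description holds for $m_n$. Denote the two first-stage solution sets by $X^*$ and $X_n^*$.

Take random vectors $s,s'$ with laws $m,m_n$ and $|s-s'|\le\delta_n$. Let $\Sigma_0$ be trivial, and let $\Sigma_1$ be generated by $(s,s')$. The problems on this space with right-hand sides $b(s)$ and $b(s')$ have first-stage solution sets $X^*$ and $X_n^*$. They are of the form (3.1) with
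$$B(x,y)=(x,\ y,\ Dx,\ Ax+Wy),\qquad h=(0,0,d,b(s)),\qquad h'=(0,0,d,b(s')).$$
Proposition 3.1 gives $\operatorname{haus}(X^*,X_n^*)\le C_2\Lambda\delta_n$.

Given a discrete solution $(x_n,y_n)$, choose a nearest point $x\in X^*$. Interpolate the values $y_{in}$ by a continuous function and project it onto $M(x,s)$. The resulting pair is optimal, and (4.2) gives (4.1).

Conversely, let $(x,y)$ be optimal with $y$ continuous. Since $S$ is the support of $m$, we have $y(s)\in M(x,s)$ for every $s\in S$. Choose a nearest point $x_n\in X_n^*$ and project $y(s_{in})$ onto $M(x_n,s_{in})$. Again (4.2) gives (4.1).

**b) ⇒ c)** is immediate.

**c) ⇒ a).** For nonnegative $\rho\in C_c^\infty(\operatorname{int}Y)$ and small $x$, put
$$g_\rho(x)=\int\varphi(s-x)\rho(s)\,ds,\qquad H_\rho=\nabla^2g_\rho(0)=\int\rho\,d(\nabla^2\varphi).$$
The matrices $H_\rho$ form a convex cone $K$. We shall prove (2.3) for this cone. Lemma 2.4 then gives $K\subset K(\mathcal A)$, so the density of $\nabla^2\varphi$ lies in $K(\mathcal A)$ almost everywhere. Since $Y$ is a polyhedron, a) follows.

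Let $V$ be the common kernel of the matrices in $K$. For $w\in V$, the derivative $\partial_w\varphi$ is constant on $\operatorname{int}Y$. The kernel of a sum of positive semidefinite matrices is the intersection of their kernels, so some member of $K$ has kernel exactly $V$.

Fix $\rho$ and $\rho'$. Inequality (2.3) is homogeneous and passes to limits. After adding a small test function to $\rho'$ and normalizing, we may therefore assume that

- $G=H_\rho+H_{\rho'}$ has kernel $V$;
- $\rho'>0$ on the support of $\rho$;
- $\int(\rho+\rho')\,ds=1$.

Let $m^u$ have density $\rho(s-u)+\rho'(s)$. For small $u$ all these measures have the same support $S$. Choose $\eta>0$ so small that $S-X\subset\operatorname{int}Y$, and put $c=-\nabla(g_\rho+g_{\rho'})(0)$. The first-stage objective for $m^u$ is
$$f^u(x)=c^Tx+g_\rho(x-u)+g_{\rho'}(x).$$
Its derivatives along $V$ do not depend on $x$ or $u$, and they vanish by the choice of $c$. The implicit function theorem on $V^\perp$ gives a critical point
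$$x(u)=G^+H_\rho u+o(|u|),\qquad x(u)\in V^\perp,$$
where $G^+$ is the pseudoinverse. For small $u$ this point is interior to $X$, and the Hessian of $f^u$ there has kernel $V$. By convexity, every minimizer of $f^u$ on $X$ lies in $x(u)+V$.

Now take Riemann sums for $m^u$ with cell diameters tending to zero. They are quadrature formulas for $m^0$ with mesh at most $|u|+o(1)$. Their objectives converge to $f^u$ uniformly on $X$, so every cluster point of their minimizers minimizes $f^u$. Hence c) gives $|x(u)|\le L|u|$.

It follows that $\|G^+H_\rho\|\le L$ and, by transposition, $\|H_\rho G^+\|\le L$. Since $H_\rho$ vanishes on $V$,
$$|H_\rho w|=|H_\rho G^+Gw|\le L|Gw|.$$
This is (2.3). □

**Corollary 4.1.** Let A 1)–A 3) hold, let $\varphi$ be of finite type, and let $S$ be connected. Then the bound (4.1) tends to zero for every weakly convergent quadrature process. If the solution of (1.1)–(1.2) is unique up to null sets, it has a continuous version, and $e_n\to0$ for every sequence of discrete solutions.

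*Proof.* Combine Theorem 4.1 with Lemma 2.1. □

**Example 4.1.** The value function of a conic recourse problem, when finite everywhere, is convex and positively homogeneous. Take it as $\varphi$, with $0\in\operatorname{int}Y$. By Corollary 3.3, statement c) of Theorem 4.1 holds only if this function is polyhedral.

For $\varphi(y)=|y|$ in the plane, the failure is the known instability of the Euclidean median, cf. [3]. Let $c=0$, $X=[-1,1]^2$, $Y=[-3,3]^2$ and $0<\varepsilon<1$. Let $m$ be uniform on the eight points $(\pm1,\pm\varepsilon)$, $(\pm1,\pm2\varepsilon)$. The unique solution is $x=0$.

Give equal weights to the four nodes $(-1,\pm\varepsilon)$, $(1,\pm2\varepsilon)$. The mesh is $\varepsilon$. The discrete solution is the intersection of the diagonals, $x_n=(-1/3,0)$, however small $\varepsilon$ is.

**Example 4.2.** Smoothness and strict convexity do not imply finite type. Let $\varphi(y)=y_1^2+y_1^2y_2+|y|^4$ on $R^2$. Its Hessian dominates
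$$\begin{pmatrix}2+2y_2+4|y|^2&2y_1\\2y_1&4|y|^2\end{pmatrix},$$
which is positive definite for $y\ne0$. Under the constraint $y_1=b$, the minimizer satisfies $b^2+4y_2(b^2+y_2^2)=0$. Thus $y_2\sim-(b^2/4)^{1/3}$ as $b\to0$, which is not Lipschitz.

**Remark 4.1.** Theorem 4.1 differs from the formulation in [8] in two respects, and both differences are needed.

First, it compares solution sets. Without uniqueness, a sequence of discrete solutions need not have the discrete compactness asserted in [8, Proposition 3.1]. Take $S=Y=[0,1]$, Lebesgue measure, nodes $i/n$, zero costs and no binding constraint (1.2). Then $y_{in}=(1+(-1)^i)/2$ is optimal, but no subsequence converges discretely to a Riemann integrable function.

Second, the cost is not discretized. Proposition 3.1 permits random costs, but they are the same in both problems. Suppose instead that a cost $s\,y(s)$ is evaluated at the nodes $i/n$ with equal weights, that $y(s)=x\in[0,1]$, and that $c=-\frac12-\frac1{4n}$. For Lebesgue measure on $[0,1]$, the exact solution is $x=1$ and the discrete one is $x_n=0$. So no bound uniform in $c$ is possible in that setting, even for linear costs.
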